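# Sparse Reduced-Rank Regression on Arbitrary Data: A Global Approximation Guarantee and Its Optimality under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse reduced-rank regression fits $q$ responses by minimizing squared error plus a group lasso penalty under a rank constraint. The problem is nonconvex, and the alternating algorithms used in practice carry no general comparison with the global optimum. Define the *gain* of a fit as its improvement in the objective over the zero fit. Call a fit an *$\alpha$-approximation* if its gain is at least the globally optimal gain for the responses divided by $\alpha$. This benchmark equals $1/\alpha^2$ times the optimal gain at $\alpha$ times the penalty.

We give a deterministic polynomial-time algorithm that attains $\alpha=q^{1/4}$ at rank one and $\alpha\le(2q)^{1/4}$ at every rank, on every dataset. If the fit may have rank $k$ while the benchmark has rank $r\le k$, it attains $\alpha=(b\min\{r,b\})^{1/4}$, where $b=\lceil q/k\rceil$. Under the randomized exponential time hypothesis, this value is optimal for all $r\le k$, up to a factor $q^\varepsilon$ for any $\varepsilon>0$. Below that, even an exponentially small fraction of the benchmark is out of reach. These hard instances have ill-conditioned designs and far more predictors than responses. For fixed ranks, the exponent $1/4$ is also optimal for orthogonal designs with at most $q^3$ predictors, under the planted clique conjecture.

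## 1 Introduction

Population cohorts now record many correlated outcomes together with hundreds of thousands of predictors. A natural joint model lets a few latent factors drive the outcomes and lets a small set of predictors drive the factors. Sparse reduced-rank regression (SRRR) fits this model by combining a rank constraint with a group lasso penalty (Chen, Huang, 2012; Bunea et al., 2012).

Qian et al. (2020) scaled SRRR to the UK Biobank by alternating minimization and variable screening. Their optimality check certifies a limit point of the alternating scheme, and they stress that this need not be a global minimum. They suggest warm starts, a full-rank initialization and random restarts as safeguards. They also find in simulations that overestimating the rank does little harm. This raises two questions. How well can any efficient method compete with the global optimum? How much does a larger rank help it to compete?

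We answer both questions for arbitrary data, in the sense of approximation defined in Section 2.

**Algorithm** One full-rank fit at an enlarged penalty contains the starting values that are needed. They are the rows of its fitted values and the rows of its screening scores. We take one lasso step from each, and also fit the responses in batches. At rank one, the best of these fits is a $q^{1/4}$-approximation (Theorem 1). The bound obtained from the batches alone is $q^{1/2}$.

**Hardness** The exponent achieved by this algorithm is the best possible at every pair of benchmark and working ranks, assuming the randomized exponential time hypothesis (Theorem 3). This is the main technical result. For fixed ranks the barrier persists under an orthogonal design, assuming the planted clique conjecture (Theorem 4).

### 1.1 Notation

The design is $X\in\mathbb R^{n\times p}$ and the responses are $Y\in\mathbb R^{n\times q}$. The $j$th row of a matrix $B$, written as a column vector, is $B_j$, and $\|B\|_{2,1}=\sum_j\|B_j\|_2$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The orthogonal projection onto a subspace $E$ is $P_E$. For a subspace $\mathcal L$, we write $U\in\mathcal L$ if every column of $U$ lies in $\mathcal L$. Running times refer to rational inputs.

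### 1.2 Complexity Assumptions

The *randomized exponential time hypothesis* (ETH) says that no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $2^{o(\nu)}$. We use the following standard consequence of the sparsification lemma (Impagliazzo et al., 2001) and the nearly linear PCP theorem (Dinur, 2007).

**Fact 1.** *Under randomized ETH there are constants $c,d,\eta>0$ with the following property. Consider 3-CNF formulas with $m$ clauses in which each variable occurs in at most $d$ clauses. Call a formula* far *if every assignment violates at least $\eta m$ clauses. No bounded-error randomized algorithm distinguishes satisfiable formulas from far ones in time $2^{O(m/\log^c m)}$.*

The *planted clique conjecture* concerns a uniformly random graph on $\nu$ vertices. It says that, for each fixed $\varepsilon>0$, no randomized polynomial-time algorithm detects a planted clique of size $\nu^{1/2-\varepsilon}$ with constant advantage.

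## 2 Sparse Reduced-Rank Regression and Its Gain

For $\lambda>0$, SRRR solves

$$
\text{minimize}\quad f_\lambda(B)=\tfrac12\|Y-XB\|_F^2+\lambda\|B\|_{2,1}\qquad\text{s.t.}\quad \operatorname{rank}(B)\le r. \tag{1}
$$

Without the rank constraint this is the convex multi-response lasso.

When most of the variance is unexplained, even $B=0$ is within a small relative error of the minimum of (1). We therefore measure the improvement over the zero fit:

$$
G(B;Y)=\langle Y,XB\rangle-\tfrac12\|XB\|_F^2-\lambda\|B\|_{2,1},\qquad G_r(Y)=\max_{\operatorname{rank}(B)\le r}G(B;Y).
$$

**Definition 1.** A matrix $\hat B$ is an *$\alpha$-approximation to rank $r$* if $G(\hat B;Y)\ge G_r(Y/\alpha)$.

Thus $\hat B$ competes with the global optimum for attenuated responses. By rescaling, $G_r(Y/\alpha)$ is $\alpha^{-2}$ times the optimal gain for $Y$ at penalty $\alpha\lambda$. In particular it is nonincreasing in $\alpha$.

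We allow $\hat B$ to have a working rank $k\ge r$. The threshold established in this paper is

$$
\alpha^*(q,r,k)=\big(b\min\{r,b\}\big)^{1/4},\qquad b=\lceil q/k\rceil. \tag{2}
$$

For $k=r$ it has order $\min\{q^{1/4},(q/r)^{1/2}\}$ and is at most $(2q)^{1/4}$. As the working rank grows, it falls like $k^{-1/4}$ until $k\approx q/r$, and like $k^{-1/2}$ afterwards.

We will use the following identity.

**Lemma 1.** *If $B$ attains $G_r(Y)$, then $\langle Y,XB\rangle=\|XB\|_F^2+\lambda\|B\|_{2,1}$ and $G_r(Y)=\frac12\|XB\|_F^2$.*

*Proof.* The function $t\mapsto G(tB;Y)$ on $t>0$ has zero derivative at $t=1$. □

## 3 A Polynomial-Time Algorithm with a Global Guarantee

### 3.1 Starting Values from One Full-Rank Fit

**Algorithm 1** (working rank $k$)

1. Let $b=\lceil q/k\rceil$. Compute a multi-response lasso solution $\tilde B$ at penalty $\sqrt b\,\lambda$. Set $F=X\tilde B$ and $Z=X^\top(Y-F)$.
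2. Split the responses into $b$ batches of size at most $k$. For each batch, minimize $f_\lambda$ over matrices whose columns outside that batch are zero.
3. For each nonzero row of $F$ or $Z$, normalize the row to a unit vector $v$. Minimize $f_\lambda(uv^\top)$ over $u$. This is the lasso of $Yv$ on $X$.
4. Return the candidate from Steps 2 and 3 with the largest gain.

In the terminology of Qian et al. (2020), Step 1 is a Multi-Gaussian fit, and every fit in Steps 2 and 3 is a U-step.

**Theorem 1.** *For every $X$, $Y$, $\lambda>0$ and $1\le r\le k\le q$, Algorithm 1 returns a matrix $\hat B$ of rank at most $k$ with*

$$G(\hat B;Y)\ge G_r\big(Y/\alpha^*(q,r,k)\big).$$

*Proof.* Write $\alpha=\alpha^*(q,r,k)$ and $G_r(Y/\alpha)=\theta^2/2$. All candidates have rank at most $k$ and nonnegative gain, so we may assume $\theta>0$.

*The batches.* The matrix $\tilde B/\sqrt b$ attains $G_q(Y/\sqrt b)$. By Lemma 1 this value is $\|F\|_F^2/(2b)$. Let $P_1,\dots,P_b$ be the coordinate projections onto the batches. Cauchy–Schwarz gives $\sum_i\|\tilde BP_i\|_{2,1}\le\sqrt b\,\|\tilde B\|_{2,1}$. Hence

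$$
\frac1b\sum_{i=1}^bG(\tilde BP_i;Y)\ge\frac1b\Big(\langle Y,F\rangle-\tfrac12\|F\|_F^2-\sqrt b\,\lambda\|\tilde B\|_{2,1}\Big)=G_q(Y/\sqrt b).
$$

So Step 2 suffices if $\|F\|_F^2\ge b\theta^2$. It also suffices if $r\ge b$, since then $\alpha=\sqrt b$. In the remaining case,

$$
\alpha^4=rb,\qquad \|F\|_F^2\le b\theta^2,\qquad \max_j\|Z_j\|_2^2\le b\lambda^2. \tag{3}
$$

The last inequality is the KKT condition for Step 1.

*A good row.* Let $UV^\top$ attain $G_r(Y/\alpha)$, with $V^\top V=I_r$. Put $T=\theta^2+\lambda\|U\|_{2,1}$. Lemma 1 gives $\|XU\|_F=\theta$ and $\langle Y^\top XU,V\rangle=\alpha T$.

Form two matrices, each with $n$ rows followed by one row for every $j$ with $U_j\ne0$:

$$
R=\begin{pmatrix}XU\\ \big(\sqrt{\lambda/\|U_j\|_2}\;U_j^\top\big)_j\end{pmatrix},\qquad
S=\begin{pmatrix}F\\ \big(\sqrt{\|U_j\|_2/\lambda}\;Z_j^\top\big)_j\end{pmatrix}.
$$

Since $X^\top Y=X^\top F+Z$, we have $S^\top R=Y^\top XU$. Also $\|R\|_F^2=T$, and (3) gives $\|S\|_F^2\le bT$.

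Let $P$ project onto the column space of $R$, and let $H=S^\top PS$. Then

$$\alpha T=\langle R,PSV\rangle\le\sqrt T\,\|PS\|_F,$$

so $\operatorname{Tr}H\ge\alpha^2T$. Because $S^\top S\succeq H\succeq0$ and $\operatorname{rank}(H)\le r$,

$$
\sum_iS_i^\top HS_i=\operatorname{Tr}(HS^\top S)\ge\operatorname{Tr}H^2\ge\frac{\alpha^4T^2}{r}=bT^2\ge T\sum_i\|S_i\|_2^2.
$$

Some normalized nonzero row $v$ of $S$ therefore satisfies $\|PSv\|_2^2=v^\top Hv\ge T$. Every such $v$ is tried in Step 3.

*The lasso from that row.* Choose $w$ with $Rw=PSv$ and put $u=Uw$. Then

$$
\langle Yv,Xu\rangle=\langle Sv,Rw\rangle=\|Rw\|_2^2\ge\sqrt T\,\|Rw\|_2\ge\theta\|Xu\|_2+\lambda\|u\|_1.
$$

The last step is Cauchy–Schwarz, because $\|Rw\|_2^2=\|Xu\|_2^2+\lambda\sum_{j:U_j\neq0}u_j^2/\|U_j\|_2$. The left side is positive, so $Xu\ne0$. The inequality between the two ends is homogeneous in $u$. Rescaling so that $\|Xu\|_2=\theta$ gives $G(uv^\top;Y)\ge\theta^2/2$. □

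### 3.2 Computational Considerations

Algorithm 1 solves at most $n+p+q+1$ convex problems. Each can be solved to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$. It follows that Theorem 1 holds up to any additive error $\xi>0$, in time polynomial in the input length and $\log(1/\xi)$.

To check this, run the proof with $(1+\xi')\alpha$ in place of $\alpha$. This lowers the benchmark by at most $\xi'\|Y\|_F^2$. We may assume $\theta^2\ge\xi$, since otherwise the zero fit suffices. A $\delta$-optimal solution in Step 1 has fitted values within $\sqrt{2\delta}$ of the exact ones. For small enough $\delta$, the two inequalities in (3) therefore lose at most a factor $1+\xi'$, which the larger $\alpha$ absorbs. The identity $X^\top Y=X^\top F+Z$ remains exact.

Alternating minimization never increases the objective, so it can be started at $\hat B$ without losing the guarantee.

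### 3.3 Extension: Recovering the Whole Gain

Definition 1 enlarges the penalty and also concedes a factor $\alpha^2$ in the gain. The second concession can be exchanged for rank.

Start with the projection $P_0=0$ on $\mathbb R^q$. At step $t$, apply Algorithm 1 to $Y(I-P_t)$ and multiply its output on the right by $I-P_t$. Call the result $\Delta_t$. Let $P_{t+1}$ project onto the sum of the range of $P_t$ and the row space of $\Delta_t$. Let $B^{(t)}$ minimize $f_\lambda$ subject to $B=BP_t$, which is a convex problem.

**Theorem 2.** *Let $\alpha=\alpha^*(q,r,k)$. For every dataset and every $t$, the matrix $B^{(t)}$ has rank at most $kt$, and*

$$
f_\lambda(B^{(t)})\le\min_{\operatorname{rank}(B)\le r}f_{(1+\alpha)\lambda}(B)+\tfrac12e^{-t/\alpha^2}\|Y\|_F^2.
$$

*Proof.* Let $B$ attain the minimum, and let $\gamma^*\in[0,\frac12\|Y\|_F^2]$ be its gain at penalty $(1+\alpha)\lambda$. Write $\gamma_t=G(B^{(t)};Y)$ and $Q=I-P_t$. Comparison with $BP_t$ gives

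$$\gamma_t\ge\langle Y,XBP_t\rangle-\tfrac12\|XBP_t\|_F^2-\lambda\|B\|_{2,1}.$$

Right multiplication by $Q$ cannot lower the gain on $YQ$. Theorem 1 and comparison with $BQ/\alpha$ therefore give

$$\alpha^2G(\Delta_t;YQ)\ge\langle Y,XBQ\rangle-\tfrac12\|XBQ\|_F^2-\alpha\lambda\|B\|_{2,1}.$$

The two right sides add up to $\gamma^*$. Since $XB^{(t)}$ and $X\Delta_t$ are orthogonal, $\gamma_{t+1}\ge\gamma_t+G(\Delta_t;YQ)$. Hence $\gamma^*-\gamma_{t+1}\le(1-\alpha^{-2})(\gamma^*-\gamma_t)$. □

For $r=k=1$, rank $\lceil\sqrt q\log(1/\xi)\rceil$ thus matches the optimal rank-one objective at penalty $(1+q^{1/4})\lambda$, up to $\xi\|Y\|_F^2$.

## 4 Hardness Analysis

**Theorem 3.** *Assume randomized ETH. Fix $\varepsilon>0$ and polynomial-time computable ranks $1\le r(q)\le k(q)\le q$. Put $\alpha=q^{-\varepsilon}\alpha^*(q,r,k)$. No randomized polynomial-time algorithm returns, on every input and with probability at least $2/3$, a matrix $\hat B$ with*

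$$\operatorname{rank}(\hat B)\le k,\qquad G(\hat B;Y)\ge2^{-p}\,G_r(Y/\alpha).$$

In particular, at any fixed rank and with the penalty unchanged, the optimal gain cannot be approximated within a factor $2^p$.

The reduction is built from *gadgets*. A gadget is a pair $(\mathcal L,A)$, where $A$ is a matrix and $\mathcal L$ is a subspace of its domain. We call it *$(N,K)$-sound* if, for every subspace $E$ of dimension at most $N$ in the target space of $A$, there is a matrix $A_E$ with columns of norm at most $K$ such that

$$A_Eu=P_EAu\qquad\text{for all }u\in\mathcal L.$$

The matrix $A_E$ is a dual certificate that little can be gained in the response directions $E$.

**Lemma 2.** *Take a formula as in Fact 1, let $N=\lfloor m^{1/10}\rfloor$, and let $2\le g\le m^{1/80}$ be an integer. In randomized time $2^{O(m/\log^cm)}$ one can construct rational gadgets $(\mathcal L_1,A_1)$ and $(\mathcal L_2,A_2)$ for which the following hold with probability $1-o(1)$.*

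*(a) The columns of $A_1$ have norm at most $g^2$, and those of $A_2$ have norm at most $g$.*

*(b) If the formula is satisfiable, there are $U^{(1)}\in\mathcal L_1$ with one column and $U^{(2)}\in\mathcal L_2$ with $g^2$ columns such that $\|U^{(j)}\|_{2,1}\le2$ and $\|A_jU^{(j)}\|_*=g$.*

*(c) If the formula is far, both gadgets are $(N,K)$-sound with $K=O(\log^cm)$.*

**Lemma 3.** *Let $0<\varepsilon<1$. Suppose $\ell$ gadgets are $(N,K)$-sound and have columns of norm at most $N^{\varepsilon/2}$. Their tensor product $(\mathcal L,A)$ satisfies*

$$\|AU\|_*\le(K+1)^\ell\,k^{\varepsilon/2}\,\|U\|_{2,1}$$

*for every $k$ and every $U\in\mathcal L$ with $k$ columns.*

The proofs are in Appendices A.1 and A.2. Note that $k$ may be much larger than $N$ in Lemma 3.

We also use the matrix deviation inequality (Liaw et al., 2017). If $\Pi$ has $q$ rows and independent uniform $\pm1$ entries, then for every bounded set $\mathcal T$,

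$$
\mathbb E\sup_{x\in\mathcal T}\Big|\|\Pi x\|_2-\sqrt q\,\|x\|_2\Big|\le C\,\mathbb E\sup_{x\in\mathcal T}|\langle\zeta,x\rangle|. \tag{4}
$$

Here $\zeta$ is a standard Gaussian vector and $C$ is an absolute constant.

*Proof of Theorem 3.* Decreasing $\varepsilon$ strengthens the claim, so assume $1/\varepsilon$ is an integer at least $2$. Given a formula with $m$ clauses, with $m$ large, set

$$q=m^{4/\varepsilon},\qquad \lambda=m^3,\qquad g=\lfloor N^{\varepsilon/4}\rfloor,\qquad b=\lceil q/k\rceil.$$

*Step 1: tensor the gadgets.* Choose the largest integer $\ell_2\ge0$ with $g^{2\ell_2}\le\min\{r,b\}$. Then choose the largest integer $\ell_1\ge0$ with $g^{4\ell_1+2\ell_2}\le b$. The sum $\ell=\ell_1+\ell_2$ is bounded by a constant depending on $\varepsilon$. By maximality, $g^{4\ell}\ge b\min\{r,b\}/g^6$, so $g^\ell\ge\alpha^*/g^2$.

Let $(\mathcal L,A)$ be the tensor product of $\ell_1$ copies of the first gadget and $\ell_2$ copies of the second. The matrix $A$ has $p\le2^{O(m/\log^cm)}$ columns, each of norm at most $g^{2\ell_1+\ell_2}\le\sqrt b$.

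*Step 2: reduce to $q$ responses.* Draw $\Pi$ as in (4) and define the rational $p\times q$ matrix $Y_0$ by $Y_0^\top=\Pi A/\sqrt q$.

Suppose the formula is satisfiable. Both norms in Lemma 2(b) are multiplicative under tensor products. So there is $U^*\in\mathcal L$ with $g^{2\ell_2}\le r$ columns, $\|U^*\|_{2,1}=1$ and $\|AU^*\|_*\ge(g/2)^\ell$.

The column space of $AU^*$ has dimension at most $\min\{k,b\}\le\sqrt{2q}$. Apply (4) to its unit sphere. With probability $1-o(1)$, the map $\Pi/\sqrt q$ shrinks no vector of this space by more than half. Since $\alpha=\alpha^*/m^4$,

$$
\frac{\|Y_0^\top U^*\|_*}{\alpha}\ge\frac{m^4}{2^{\ell+1}g^2}\ge\lambda+1. \tag{5}
$$

Suppose instead that the formula is far. Apply (4) to $\{Au:\|u\|_1\le1\}$. The right side is $O(\sqrt{b\log 2p})=O(\sqrt{bm})$. By Markov's inequality, with probability $1-o(1)$,

$$\|Y_0^\top u\|_2\le\|Au\|_2+\frac m4\sqrt{b/q}\,\|u\|_1\qquad\text{for all }u.$$

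Let $U\in\mathcal L$ have $k$ columns. Rotate it on the right so that $AU$ has orthogonal columns, which changes none of the matrix norms below. Sum the last display over the columns of $U$. Their $\ell_1$ norms add up to at most $\sqrt k\|U\|_{2,1}$, and $bk\le2q$. Lemma 3 and $k^{\varepsilon/2}\le m^2$ then give

$$
\|Y_0^\top U\|_*\le\|AU\|_*+\frac m2\|U\|_{2,1}\le\Big((K+1)^\ell m^2+\frac m2\Big)\|U\|_{2,1}\le\lambda\|U\|_{2,1}. \tag{6}
$$

*Step 3: form the regression problem.* By Gaussian elimination, compute an integer matrix $L$ with kernel $\mathcal L$. The product of the nonzero eigenvalues of $L^\top L$ is a positive integer. Hence every nonzero singular value of $L$ is at least $(1+\|L\|_F)^{-p}$. Choose an integer $\Lambda$ of polynomial bit length with

$$\Lambda\ge(\|Y_0\|_F+\lambda p)(1+\|L\|_F)^p,$$

and set

$$
\kappa=2^{p+1}\Lambda,\qquad X=\begin{pmatrix}I_p\\ \kappa L\end{pmatrix},\qquad Y=\begin{pmatrix}Y_0\\0\end{pmatrix}.
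$$

The whole input has length $2^{O(m/\log^cm)}$.

In the satisfiable case, let $V$ be the polar factor of $Y_0^\top U^*$ and put $B=U^*V^\top$. Then $\|XB\|_F\le\|B\|_{2,1}=1$. By (5), $G_r(Y/\alpha)\ge(\lambda+1)-\frac12-\lambda=\frac12$.

In the far case, take any $B$ of rank at most $k$ and let $B'=P_{\mathcal L}B$. Write $B'=UV^\top$ with $V^\top V=I_k$ and $U\in\mathcal L$. By (6), $\langle Y_0,B'\rangle\le\lambda\|B'\|_{2,1}$. Therefore

$$\langle Y_0,B\rangle-\lambda\|B\|_{2,1}\le(\|Y_0\|_F+\lambda p)\|B-B'\|_F\le\Lambda\|LB\|_F.$$

It follows that

$$G(B;Y)\le\Lambda\|LB\|_F-\tfrac12\kappa^2\|LB\|_F^2\le\frac{\Lambda^2}{2\kappa^2}=2^{-2p-3}.$$

An algorithm as in the theorem would return gain at least $2^{-p-1}$ in the satisfiable case. Evaluating the gain to $O(p)$ binary places would then separate the two cases in time $2^{O(m/\log^cm)}$. This contradicts Fact 1. □

The designs just constructed are ill conditioned, and $p$ is far larger than $q$. Under an average-case assumption, neither feature is needed for the exponent $1/4$.

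**Theorem 4.** *Assume the planted clique conjecture, and fix $\varepsilon>0$ and $k\ge1$. No randomized polynomial-time algorithm returns, with probability at least $2/3$ on every input with $X=I_p$ and $p\le q^3$, a matrix of rank at most $k$ that is a $q^{1/4-\varepsilon}$-approximation to rank one.*

The proof is in Appendix A.3.

## 5 Related Work

Bunea et al. (2012) proved oracle inequalities for global minimizers of jointly sparse and low-rank criteria. Ma et al. (2020) gave an efficient, nearly minimax estimator under conditions on the design, the noise and the signal strength. Dubois et al. (2019) and Qian et al. (2020) proved local linear convergence for (1) at small penalties. We know of no earlier approximation guarantee for the gain on arbitrary data, and of no matching hardness result.

Trying data rows as directions, each followed by a convex fit, is an idea from dictionary learning and from the search for sparse vectors in a subspace (Spielman et al., 2012; Qu et al., 2016). Chan et al. (2016) balance a row-based method against a spectral one to approximate sparse PCA. Algorithm 1 follows this pattern. Taking its rows from a full-rank lasso fit is what allows an arbitrary design.

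Theorem 3 draws on birthday repetition (Aaronson et al., 2014) and on the random clause blocks and agreement arguments of Dinur, Manurangsi (2018). Its counting step is the container method of Kleitman, Winston (1982), which Blais, Seth (2023) applied to random samples. Tensoring is a standard way to amplify hardness for matrix norms (Bhattiprolu et al., 2019). The additional work here is to prove soundness for signed coefficients and for many response directions at once, with no loss in the exponent. Theorem 4 follows the use of planted clique by Berthet, Rigollet (2013).

Two recent hardness results concern neighbouring problems. Lin et al. (2026) give a conditional condition-number barrier for single-response sparse least squares. Shu (2026) proves that the unbalanced Procrustes problem is NP-hard. In (1), by contrast, each alternating step is tractable on its own.

## 6 Summary and Discussion

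Under randomized ETH, formula (2) is the polynomial-time approximation threshold of SRRR in the sense of Definition 1, up to a factor $q^\varepsilon$. It also measures what an overestimated rank buys in the worst case. The threshold is attained using only the convex fits already present in alternating minimization and its full-rank initialization.

Three limitations remain.

- Theorem 3 shows that the enlargement of the penalty is necessary. It does not show that the factor $\alpha^2$ in the gain must also be lost once the penalty has been enlarged. Theorem 2 removes that loss only by using more rank, and we do not claim that its rank is optimal.
- Algorithm 1 uses up to $n+p$ single-response fits, which is expensive at biobank scale. We have not evaluated it on data.
- The lower bounds concern worst-case inputs. They are consistent with local methods working well under favourable statistical models.

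## References

Aaronson S., Impagliazzo R., Moshkovitz D. AM with multiple Merlins // IEEE Conference on Computational Complexity. 2014.

Berthet Q., Rigollet P. Complexity theoretic lower bounds for sparse principal component detection // COLT. 2013.

Bhattiprolu V., Ghosh M., Guruswami V., Lee E., Tulsiani M. Approximability of $p\to q$ matrix norms: generalized Krivine rounding and hypercontractive hardness // SODA. 2019.

Blais E., Seth C. Testing graph properties with the container method // FOCS. 2023.

Bunea F., She Y., Wegkamp M. Joint variable and rank selection for parsimonious estimation of high-dimensional matrices // Annals of Statistics. 2012. 40.

Chan S. O., Papailiopoulos D., Rubinstein A. On the approximability of sparse PCA // COLT. 2016.

Chen L., Huang J. Z. Sparse reduced-rank regression for simultaneous dimension reduction and variable selection // Journal of the American Statistical Association. 2012. 107.

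Dinur I. The PCP theorem by gap amplification // Journal of the ACM. 2007. 54.

Dinur I., Manurangsi P. ETH-hardness of approximating 2-CSPs and directed Steiner network // ITCS. 2018.

Dubois B., Delmas J.-F., Obozinski G. Fast algorithms for sparse reduced-rank regression // AISTATS. 2019.

Foucart S., Rauhut H. A Mathematical Introduction to Compressive Sensing. 2013.

Hoeffding W. Probability inequalities for sums of bounded random variables // Journal of the American Statistical Association. 1963. 58.

Impagliazzo R., Paturi R., Zane F. Which problems have strongly exponential complexity? // Journal of Computer and System Sciences. 2001. 63.

Kleitman D., Winston K. On the number of graphs without 4-cycles // Discrete Mathematics. 1982. 41.

Liaw C., Mehrabian A., Plan Y., Vershynin R. A simple tool for bounding the deviation of random matrices on geometric sets // Geometric Aspects of Functional Analysis. 2017.

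Lin H., Mirrokni V., Woodruff D. P. The condition-number barrier in sparse least squares // arXiv:2608.02588. 2026.

Ma Z., Ma Z., Sun T. Adaptive estimation in two-way sparse reduced-rank regression // Statistica Sinica. 2020.

Qian J., Tanigawa Y., Li R., Tibshirani R., Rivas M. A., Hastie T. Large-scale sparse regression for multiple responses with applications to UK Biobank // bioRxiv. 2020.

Qu Q., Sun J., Wright J. Finding a sparse vector in a subspace: linear sparsity using alternating directions // IEEE Transactions on Information Theory. 2016. 62.

Rudelson M., Vershynin R. On sparse reconstruction from Fourier and Gaussian measurements // Communications on Pure and Applied Mathematics. 2008. 61.

Shu K. The unbalanced Procrustes problem is NP-hard // arXiv:2612.01913. 2026.

Spielman D., Wang H., Wright J. Exact recovery of sparsely-used dictionaries // COLT. 2012.

## A Additional Proofs

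### A.1 Proof of Lemma 2

Throughout, $m$ is large. Set

$$
D=\lceil m^{1/6}\rceil^2,\qquad M=g^2D,\qquad \tau=\frac1{D\lceil\log^cm\rceil},\qquad D'=\Big\lceil\frac{10}{\eta\tau}\Big\rceil,\qquad \omega=\frac{\sqrt D}{g^2}.
$$

Then $\omega\ge m^{1/8}$ and $D\le D'=O(D\log^cm)$.

**Blocks and labels.** Draw independent sets of clauses $T_1,\dots,T_M$, called *blocks*, by including each clause with probability $\tau$. Since $\tau^2m\ge m^{1/4}$, Chernoff bounds show that with probability $1-o(1)$, for all $i\ne i'$,

$$
|T_i|=(1+o(1))\tau m,\qquad |T_i\cap T_{i'}|\le(1+o(1))\tau^2m, \tag{7}
$$

and $T_i,T_{i'}$ share at most $12d\tau^2m$ variables. For the last claim, at most $3d|T_i|$ clauses share a variable with $T_i$, and $T_{i'}$ selects at most $4d\tau^2m$ of them. We assume these events from now on, and abort if any block has more than $2\tau m$ clauses.

A *label* $(i,a)$ consists of a block index $i$ and an assignment $a$ to the variables of $T_i$ that satisfies $T_i$. Two labels *conflict* if they give some variable different values. Both gadgets map into the Euclidean space with orthonormal basis $e_{i,a}$ indexed by labels.

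For $J\subset[M]$ of size $D$, let $\Omega_J$ be the set of assignments to the variables of $\bigcup_{i\in J}T_i$ that satisfy all these clauses. For $\sigma\in\Omega_J$, let $\sigma_i$ be its restriction to block $i$. There are $2^{O(m/\log^cm)}$ pairs $(J,\sigma)$, which gives the time bound for everything below.

**The first gadget.** Its coordinates are the pairs $(J,\sigma)$. Let $\mathcal L_1$ consist of the vectors $u$ for which

$$x_{i,a}(u)=\binom MD\sum_{\sigma\in\Omega_J:\ \sigma_i=a}u_{J,\sigma}$$

has the same value for all $J\ni i$, for every label $(i,a)$. Column $(J,\sigma)$ of $A_1$ is

$$\frac{g^2}{\sqrt D}\sum_{i\in J}e_{i,\sigma_i},$$

which has norm $g^2$. A fraction $D/M=g^{-2}$ of the sets $J$ contain a given $i$. Hence $A_1u=x(u)/\sqrt D$ on $\mathcal L_1$.

**The second gadget.** Partition $[M]$ into sets $J_1,\dots,J_{g^2}$ of size $D$, and let $t(i)$ be the index of the set containing $i$. For $u^1,\dots,u^{g^2}\in\mathcal L_1$, form a vector $w$ with two kinds of coordinates:

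$$
w_{J,\sigma,s}=\frac{2^{-g^2}}{g}\sum_ts_t\,u^t_{J,\sigma}\quad(s\in\{\pm1\}^{g^2}),\qquad
w_{t,\sigma}=\frac1{g^2}\binom MDu^t_{J_t,\sigma}\quad(\sigma\in\Omega_{J_t}).
$$

Let $\mathcal L_2$ be the space of all such $w$. The columns of $A_2$ of the first kind are zero. Column $(t,\sigma)$ is $(g/\sqrt D)\sum_{i\in J_t}e_{i,\sigma_i}$, which has norm $g$. Thus

$$(A_2w)_{i,a}=\frac{x_{i,a}(u^{t(i)})}{g\sqrt D}. \tag{8}$$

This proves (a).

**Satisfiable formulas.** Fix a satisfying assignment. Let $u^*_{J,\sigma}=\binom MD^{-1}$ when $\sigma$ is its restriction, and $0$ otherwise. Then $u^*\in\mathcal L_1$, $\|u^*\|_1=1$ and $\|A_1u^*\|_2=\sqrt{M/D}=g$.

For $U^{(2)}$, let column $t$ be the vector $w$ obtained from $u^t=u^*$ and $u^{t'}=0$ for $t'\ne t$. The row norms of each kind sum to $1$. By (8), $A_2U^{(2)}$ has $g^2$ orthogonal columns of norm $1/g$. This proves (b).

Now suppose the formula is far. We prove (c) in four steps.

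**Step 1: many labels conflict.** Put $\delta=\eta/(432d^2)$. We claim that among any $D'$ labels from distinct blocks, at least $\delta D'^2$ ordered pairs conflict.

For a clause $C$, let $\rho_C$ be the fraction of these labels whose block contains $C$. By (7), the average of $\rho_C$ over clauses is $(1+o(1))\tau$. The average of $\rho_C^2$ is at most

$$(1+o(1))(\tau^2+\tau/D')\le(1+\eta/10+o(1))\tau^2.$$

By Chebyshev's inequality, at most $\eta m/2$ clauses have $\rho_C<\tau/2$.

Give each variable the value used most often by the labels, breaking ties arbitrarily. This assignment violates at least $\eta m/2$ clauses with $\rho_C\ge\tau/2$. Every label whose block contains such a clause satisfies it, and so uses a minority value on one of its variables. The clause therefore contains a variable for which each value is used by at least a fraction $\tau/6$ of the labels.

There are at least $\eta m/(2d)$ such variables. Two independently chosen labels thus disagree on at least $\eta m\tau^2/(36d)$ variables in expectation. No pair disagrees on more than $12d\tau^2m$ variables. The claim follows.

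**Step 2: containers.** Let $\mathcal A$ be any set of at most $g^4D$ labels. We claim there is a family of $\exp(O(g^4\log m))$ subsets of $\mathcal A$, each meeting fewer than $D'$ blocks, such that every conflict-free $Q\subset\mathcal A$ lies in one of them.

Start from $\mathcal A$. While the current set meets at least $D'$ blocks, select $D'$ of its labels from distinct blocks by a fixed rule. Call a selected label *contested* if it conflicts with at least $\delta D'/2$ selected labels. By Step 1, at least $\delta D'/2$ labels are contested.

- If $Q$ contains a contested label, record one and delete all labels that conflict with it.
- Otherwise, record a blank and delete all contested labels.

Either move keeps $Q$ and deletes at least $\delta D/2$ labels. The process ends after at most $2g^4/\delta$ moves. The record determines the final set, which proves the claim.

**Step 3: one response direction.** For a vector $y$ indexed by labels, define the seminorm

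$$|y|_J=\max_{\sigma\in\Omega_J}\sum_{i\in J}|y_{i,\sigma_i}|,$$

with value $0$ if $\Omega_J$ is empty. Put $K_0=3+2D'/D$. We claim that for fixed $y$ with $\|y\|_2=1$ and uniformly random $J$,

$$\mathbb P\big(|y|_J>K_0\,\omega\big)\le2e^{-\omega/3}. \tag{9}$$

We use the Chernoff bound that a sum of $[0,1]$ variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. It also holds for sampling without replacement (Hoeffding, 1963). Split the labels into three classes.

*Small labels,* with $|y_{i,a}|\le\omega/D$, contribute at most $\omega$.

*Large labels* have $|y_{i,a}|>D^{-1/2}$. Let $h_i\le1$ be the largest such magnitude in block $i$, or $0$ if there is none. Then $\sum_ih_i\le\sqrt D$, so $\sum_{i\in J}h_i$ has mean at most $\omega$. These labels contribute at most $2\omega$, except with probability $e^{-\omega/3}$.

*The remaining labels* number at most $(D/\omega)^2=g^4D$, so Step 2 applies to them. For a fixed container, $J$ includes more than $2D'/g^2$ of the blocks it meets with probability at most $e^{-D'/(3g^2)}$. Since $D'/g^2\ge m^{0.3}$ and $g^4\le m^{0.05}$, the union bound over containers is at most $e^{-\omega/3}$. The labels $(i,\sigma_i)$ of any $\sigma\in\Omega_J$ are conflict-free, so those in this class lie in one container. Outside the exceptional event, they contribute at most $(2D'/g^2)D^{-1/2}=(2D'/D)\,\omega$.

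Adding the three contributions proves (9).

**Step 4: the certificates.** Fix $E$ with $\dim E\le N$. Call $J$ *good* if $|y|_J\le2K_0\omega$ for all unit vectors $y\in E$. Apply (9) to a $\frac12$-net of the unit sphere of $E$, of size at most $5^N$. A random $J$ fails to be good with probability at most $2\cdot5^Ne^{-\omega/3}\le1/(2g^2)$. Hence

$$\pi_i:=\mathbb P(i\in J,\ J\text{ good})\ge\frac1{2g^2}.$$

For $s\in\{\pm1\}^{g^2}$, define

$$
z_{J,\sigma,s}=\mathbf 1\{J\text{ good}\}\;P_E\sum_{i\in J}\frac{s_{t(i)}}{\pi_i\sqrt D}\,e_{i,\sigma_i}.
$$

Testing against unit vectors of $E$ gives $\|z_{J,\sigma,s}\|_2\le(2g^2/\sqrt D)\cdot2K_0\omega=4K_0$.

For the first gadget, let column $(J,\sigma)$ of $A_E$ be $z_{J,\sigma,s}$ with all signs positive. For $u\in\mathcal L_1$, the definition of $\pi_i$ gives $A_Eu=P_E\,x(u)/\sqrt D=P_EA_1u$.

For the second gadget, let column $(J,\sigma,s)$ of $A_E$ be $z_{J,\sigma,s}$, and let the columns of the second kind be zero. We have $\sum_ss_tw_{J,\sigma,s}=u^t_{J,\sigma}/g$. Together with (8), this gives $A_Ew=P_EA_2w$ on $\mathcal L_2$.

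Both gadgets are therefore $(N,4K_0)$-sound, and $K_0=O(\log^cm)$. □

### A.2 Proof of Lemma 3

Put $\phi(V)=\|V\|_{\rm op}^{1-\varepsilon}\|V\|_F^\varepsilon$. We prove by induction on $\ell$ that

$$\langle V,AU\rangle\le(K+1)^\ell\,\phi(V)\,\|U\|_{2,1}\qquad\text{for all }V\text{ and all }U\in\mathcal L. \tag{10}$$

The lemma follows by taking $V$ to be the polar factor of $AU$, for which $\phi(V)\le k^{\varepsilon/2}$.

For $\ell=0$, we have $A=1$ and the matrices $U,V$ have one row. Then (10) is Cauchy–Schwarz.

For the inductive step, write $A=A^\circ\otimes A'$ and $\mathcal L=\mathcal L^\circ\otimes\mathcal L'$, where $(\mathcal L^\circ,A^\circ)$ is the first factor. For $z$ in the target space of $A^\circ$, let $V[z]=(z^\top\otimes I)V$. Both norms of $V[z]$ are at most $\|z\|_2$ times those of $V$, so $\phi(V[z])\le\|z\|_2\,\phi(V)$.

The positive semidefinite quadratic form $z\mapsto\|V[z]\|_F^2$ has trace $\|V\|_F^2$. Let $E$ be spanned by its top $N$ eigenvectors, or be the whole space if that has smaller dimension. For $z\perp E$ we have $\|V[z]\|_F\le N^{-1/2}\|z\|_2\|V\|_F$. Hence

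$$\phi(V[z])\le N^{-\varepsilon/2}\|z\|_2\,\phi(V)\qquad(z\perp E).$$

On $\mathcal L^\circ$, soundness gives $A^\circ=A_E+(I-P_E)A^\circ$. Let $z_j'$ and $z_j''$ be the $j$th columns of these two summands. Then $\phi(V[z_j'])\le K\phi(V)$ and $\phi(V[z_j''])\le\phi(V)$.

Let $U[j]$ consist of the rows of $U$ whose first tensor index is $j$. Then $U[j]\in\mathcal L'$, and the inductive hypothesis gives

$$
\langle V,AU\rangle=\sum_j\Big(\langle V[z_j'],A'U[j]\rangle+\langle V[z_j''],A'U[j]\rangle\Big)\le(K+1)^\ell\phi(V)\sum_j\|U[j]\|_{2,1}.
$$

The last sum equals $\|U\|_{2,1}$. □

### A.3 Proof of Theorem 4

We may assume $\varepsilon<1/6$. Given a graph on $2q$ vertices, split the vertices into two fixed halves. Let $a_1,\dots,a_q\in\{\pm1\}^q$ be the rows of the signed adjacency matrix between the halves, with $+1$ for an edge. Give $Y$ one row for each three-element subset of $[q]$, equal to the entrywise product of the corresponding three vectors. Set $p=\binom q3$, $X=I_p$ and $\lambda=\lceil\log^3q\rceil$.

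*No planted clique.* The $q$ columns of $Y$ are independent evaluations of $p$ orthonormal functions bounded by $1$. For such a matrix, the restricted isometry theorem states the following. If $q\ge Cs\log^4p$, then with probability $1-o(1)$ every submatrix of $s$ rows has squared operator norm at most $2q$ (Rudelson, Vershynin, 2008; Foucart, Rauhut, 2013, Theorem 12.31). Take $s=\lfloor q/\log^5q\rfloor$.

Let $B$ have rank at most $k$, and let $P$ project onto its row space. Any $s$ rows satisfy $\sum_j\|PY_j\|_2^2\le2qk$. Since $s\lambda^2>2qk$ for large $q$, fewer than $s$ rows have $\|PY_j\|_2>\lambda$. Maximizing row by row gives

$$G(B;Y)\le\tfrac12\sum_j\big(\|PY_j\|_2-\lambda\big)_+^2\le qk.$$

*A planted clique of size $(2q)^{1/2-\varepsilon/2}$.* With probability $1-o(1)$, each half contains at least $h=\lceil q^{1/2-\varepsilon}\rceil$ clique vertices. Let $v$ be the normalized indicator of $h$ clique vertices in the second half. At least $\binom h3$ rows satisfy $\langle Y_j,v\rangle=\sqrt h$.

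For $\alpha=q^{1/4-\varepsilon}$ we have $\sqrt h/\alpha\ge q^{\varepsilon/2}\ge\lambda+1$. Setting $B_j=v$ on these rows and zero elsewhere gives

$$G_1(Y/\alpha)\ge\tfrac12\binom h3>2qk$$

for large $q$, because $3/2-3\varepsilon>1$.

The gain of an $\alpha$-approximation of rank at most $k$ would therefore detect the clique with constant advantage, contrary to the conjecture. □
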